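# Tight Time–Space Trade-offs for Memoizing Divide-et-Impera Algorithms for Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benerecetti, Dell'Erba, and Mogavero showed that the McNaughton–Zielonka algorithm can need $2^{\Omega(\sqrt n)}$ calls on parity games with $n$ positions, even with memoization and SCC decomposition. Their bound places no limit on the memoization table. We determine what a table of bounded size is worth. We extend the algorithm with SCC decomposition and a table of at most $S$ dominions with their positional strategies. These are taken from the results of earlier calls, may be reused in any subgame where they remain valid, and are managed by an arbitrary policy. For games with $m$ moves and $m^2\le S\le 2^{\sqrt m}$, the best achievable worst-case number of calls is
$$2^{\Theta(m\log\log S/\log S)}.$$
The lower bound persists if dominions with up to $\log S$ positions are found for free. It also applies to tangle learning when at most $S$ tangles are kept. For tables of polynomial size it is $2^{m^{1-o(1)}}$.

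The dependence on memory can also be abrupt. For every fixed integer $c\ge1$, we give games that are solved in polynomial time with $n^{c+2}$ table entries, but need $2^{\Omega(n/\log n)}$ calls with $n^c$ entries. For plain memoization of subgames, without SCC decomposition, the same gap in memory separates polynomial time from $2^{\Omega(n)}$.

## 1 Introduction

In a *parity game*, two players move a token forever along the edges of a finite graph whose vertices carry natural numbers, called priorities. The parity of the largest priority seen infinitely often decides the winner. These games are positionally determined [8], and solving them is a basic task in model checking and synthesis. The *Recursive* algorithm of McNaughton and Zielonka [15, 18] reduces a game to two smaller ones. It performs very well in practice, especially together with a decomposition into strongly connected components (SCCs) [10].

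Friedmann [9] proved the first exponential lower bound for this algorithm, and Gazda and Willemse [11] raised it to $\Omega(2^{n/3})$ for games with $n$ positions. Benerecetti, Dell'Erba, and Mogavero [2, 3] noticed that Friedmann's games generate few distinct subgames, so that a table of solved subgames makes them easy. In [2] they proved a bound of $\Omega(2^{n/6})$ in the presence of such a table, and one of $2^{\Omega(\sqrt n)}$ when SCC and dominion decomposition are added. Stronger kinds of reuse have appeared since [6, 17]. In particular, van Dijk's *tangle learning* [6] stores fragments of strategies and applies them in other subgames. His Two Counters family [7] gives a $2^{\Omega(\sqrt n)}$ bound for it, supported there by experiments and proof sketches.

These results let the table grow without limit, and defeat it by forcing superpolynomially many different entries. A real solver has to forget. This leaves two questions. How much stronger can the lower bounds be made when the table has only $S$ entries? And if a family is easy for memoization, can a somewhat smaller table, managed well, still do the job?

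We answer both questions for the *$(S,\ell)$-solvers* of Definition 3.1. Such a solver interleaves, in any way, steps of the Recursive algorithm, SCC decomposition, the removal of dominions with at most $\ell$ positions, and the removal of dominions found in a table of $S$ previously computed strategies. Only recursive calls are charged, and the replacement policy may know the whole future. Let $m$ be the number of moves.

- For $m^2\le S\le 2^{\sqrt m}$ and $\ell\le\log S$, every such solver needs $2^{\Omega(m\log\log S/\log S)}$ calls in the worst case. The same bound holds for tangle learning with $S$ tangles. A simple deterministic solver with $\ell=0$ matches it up to the constant in the exponent (Theorem 6.1). For polynomial tables, the exponent $\sqrt n$ of [2, 7] thus becomes almost linear.
- For every fixed integer $c\ge 1$, there are games that this deterministic solver handles in polynomial time with $n^{c+2}$ entries, while every $(n^c,\lfloor\log n\rfloor)$-solver needs $2^{\Omega(n/\log n)}$ calls (Theorem 7.1).
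- For the subgame table of [2] used alone, the corresponding jump is from polynomial time to $2^{\Omega(n)}$ (Theorem 4.1).

Some restriction on $\ell$ is necessary. By the analysis of Jurdziński, Paterson, and Zwick [12], removing all dominions with at most $\ell\ge2$ positions leaves $\mathrm{poly}(m)\cdot2^{O(m\log\ell/\ell)}$ calls with no table at all. In the worst case, then, a table of $S$ strategies achieves the same bound as a search for dominions of $\Theta(\log S)$ positions, and no better.

Our upper bound is a lazy version of the argument in [12]. From [7] we take the idea of two opposing counters whose cycles read the higher digits and are delayed by distracting moves. The splitting of time into intervals comes from pebbling [14, 16], and has also been used for resolution [1]. We add a counter in a large base whose digits see only a sliding window, and an analysis that follows no particular execution and therefore tolerates arbitrary forgetting.

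Parity games can be solved in quasi-polynomial time [4], also by a variant of the Recursive algorithm with inexact calls [13]. Recent preprints give polynomial bounds of high degree (see [5]). Those methods lie outside our model, as do other partial solvers and tables that represent many strategies in compressed form. We also make no claim about the technique of [17].

## 2 Parity Games

A *parity game* $G$ is a finite directed graph with $n$ *positions* and $m$ *moves*. Each position $v$ has an owner in $\{0,1\}$, a priority $\mathrm{pr}(v)\in\mathbb N$, and at least one move, so $n\le m$. The opponent of player $\wp$ is $\bar\wp$. Cycles are simple, and the *parity* of a cycle is that of its largest priority. Logarithms are in base two, and $[x,y]$ denotes an interval of integers.

A *subgame* is a set $H$ of positions, each having a move into $H$. Its largest priority is $\mathrm{pr}(H)$. A subgame $H'\subseteq H$ is *closed* in $H$ if no move leads from $H'$ to $H\setminus H'$. Bottom SCCs are closed. By $\mathrm{Top}(H)$ we denote the set of positions of $H$ whose priority is not exceeded in $H$ by a priority of the opposite parity. All of them have the parity of $\mathrm{pr}(H)$.

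The *attractor* $\mathrm{atr}^\wp_H(X)$ is the set of positions from which $\wp$ can force a visit to $X$ while playing in $H$. Its complement in $H$ is a subgame, from which $\wp$ has no move into the attractor.

A *strategy* $\sigma$ of $\wp$ selects one move at each of some positions of $\wp$. A move is *consistent* with $\sigma$ if it is selected by $\sigma$ or starts at a position of $\bar\wp$. Paths and cycles are consistent if all their moves are.

A *certificate* of $\wp$ is a pair $(U,\sigma)$ such that $\sigma$ selects a move into $U$ at every position of $\wp$ in $U$, and all consistent cycles in $U$ have parity $\wp$. Its *graph* consists of the consistent moves within $U$, and its *cycles* are those of this graph. A *part* of a certificate is a certificate obtained by restricting it to a subset of $U$. A certificate is a *dominion* of $H$ if $\emptyset\ne U\subseteq H$ and $\bar\wp$ has no move from $U$ to $H\setminus U$. Every bottom SCC of the graph of a dominion of $H$ is again a dominion of $H$. By positional determinacy [8], every subgame is partitioned into two *winning regions*, each of which is empty or carries a dominion of its player.

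## 3 The Recursive Algorithm

We use the formulation of [2].

> **Algorithm 1.** $\mathsf{sol}(H)$
> 1. If $H=\emptyset$, return two empty regions.
> 2. Let $T$ be the set of positions of priority $\mathrm{pr}(H)$, let $\wp$ be their parity, and let $X=\mathrm{atr}^\wp_H(T)$.
> 3. *Left call:* $(\mathrm{Wn}^0,\mathrm{Wn}^1)\leftarrow\mathsf{sol}(H\setminus X)$.
> 4. Let $Y=\mathrm{atr}^{\bar\wp}_H(\mathrm{Wn}^{\bar\wp})$.
> 5. If $Y=\mathrm{Wn}^{\bar\wp}$, return $H\setminus Y$ for $\wp$ and $Y$ for $\bar\wp$.
> 6. *Right call:* return the result of $\mathsf{sol}(H\setminus Y)$, with $Y$ added to the region of $\bar\wp$.

The regions are returned as certificates. A dominion is extended to its attractor by the attracting moves, which creates no cycle. In Line 6 no consistent move of $H$ leaves $Y$, so the union creates no cycle either. In Line 5, player $\wp$ keeps the strategy on $\mathrm{Wn}^\wp$, uses the attracting moves on $X\setminus T$, and selects moves into $H\setminus Y$ on $T$. Hence *new cycles arise only in Line 5, and each of them meets $T$*.

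A *subgame table* of size $S$ is initially empty and holds at most $S$ subgames with their solutions. A call whose input is in the table returns at once. A returning call may insert its own result, and entries may be deleted at any time. The following model allows much more.

**Definition 3.1 (Bounded-Memory Solver).** An *$(S,\ell)$-solver* keeps an initially empty table of at most $S$ certificates. When a call returns, parts of its two certificates may be inserted. Entries may be deleted at any time. Each call on a nonempty subgame $H$ does one of the following.

1. It proceeds as in Algorithm 1, with any nonempty $T\subseteq\mathrm{Top}(H)$.
2. It picks a dominion of $H$ that has at most $\ell$ positions or is a part of a table entry. It assigns the attractor of the dominion to its player and calls itself on the rest.
3. It calls itself on a nonempty proper closed subgame of $H$. It assigns the attractors of the two returned regions, one after the other, to their players, and calls itself on the rest.

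All choices are arbitrary and free of charge.

The freedom in Item 1 accounts for priority compression, and Item 3 accounts for SCC decomposition. A stored solution of a subgame amounts to two entries.

Our upper bounds use one deterministic solver, $\mathsf{sol}_L$, with a parameter $L\ge1$. The *weight* of a set of positions is the sum of their out-degrees in $G$. If some table entry is a dominion of the input, the call is a *hit* and applies Item 2 to the first such entry. Any other call on a nonempty input is a *miss* and follows Algorithm 1. Just before returning, a miss inserts every bottom SCC of weight at most $L$ of the graphs of its two certificates, unless an entry with the same positions and player exists. Nothing is ever deleted.

**Lemma 3.1.** *The final number $M$ of entries of $\mathsf{sol}_L$ is at most $2n2^L$, and the number of calls is at most $(nM+1)(n+1)(eL)^{m/L}$. If $L\ge m$, the last factor can be omitted.*

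*Proof.* A strongly connected set of weight at most $L$ can be explored from any of its positions by asking, for each move of each discovered position, whether it ends in the set. It is thus determined by a position and $L$ bits. This bounds $M$.

Call a miss *light* if one of the bottom SCCs it examines has weight at most $L$. That SCC is a dominion of the input. It is therefore absent from the table when the call starts, and present when it ends. At most $n$ misses are pending when an entry is inserted, so there are at most $nM$ light misses.

Suppose that a miss that is not light makes a right call. The set $\mathrm{Wn}^{\bar\wp}$ is nonempty and cannot be left in the graph of the returned certificate, so it contains a bottom SCC. The right call therefore reduces the weight of the input by more than $L$.

Delete from the recursion tree the edges from light misses to their right children. At most $nM+1$ trees remain. In each of them, a node is determined by its depth, which is at most $n$, and by the depths of the at most $m/L$ right calls leading to it. Hence each tree has at most $(n+1)\sum_{j\le m/L}\binom mj\le(n+1)(eL)^{m/L}$ nodes. If $L\ge m$, all misses are light and the trees are paths. ∎

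## 4 Subgame-Table Resilient Games

Both of our families make the solver evaluate the same acyclic graph, whose nodes record the last $h$ choices made in the recursion.

**Definition 4.1 (Window Graph).** Let $b\ge2$, $h,q\ge1$, and $k=qh+1$. The *window* of level $i$ is $J_i=[\max(1,i-h),i-1]$. A *node* of level $i\in[1,k]$ is a pair $(i,w)$ with $w=(w_j)_{j\in J_i}$ and $w_j\in[1,b]$. If $i<k$, it has one *child* $(i+1,w')$ for each $x\in[1,b]$, where $w'_i=x$ and $w'$ agrees with $w$ elsewhere. The unique node of level 1 is the *root*.

**Definition 4.2 (Schedule).** A *schedule* of length $N$ and width $s$ specifies, for each time $t\in[0,N]$, which nodes are *held* and which are *done*, subject to three conditions.

1. Nothing is held at time 0. At any time, at most $s$ nodes per level are held, and every node that is done is held.
2. The root is done at some time.
3. If a node is done at time $t_1$ and not held at time $t_0\le t_1$, then each of its children is done at some time in $[t_0,t_1]$.

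Any $h+1$ consecutive levels beyond the first $h$ form a butterfly, and the usual pebbling argument applies.

**Lemma 4.1.** *Every schedule of width $s$ has length $N\ge\lfloor b^h/(6hs)\rfloor^{q}$.*

*Proof.* Put $W=b^h$ and $g=\lfloor W/(6hs)\rfloor$. Call a time interval *$i$-rich* if at least $2hs$ distinct nodes of level $i$ are done during it.

First, an interval in which at least $W/2$ nodes of level $i$ are done contains $g$ disjoint $i$-rich intervals. To see this, scan it and close a piece as soon as the piece is $i$-rich. At most $s$ nodes of the level are done at one time. So every piece, including a last incomplete one, sees fewer than $3hs$ of them. If $g'$ pieces are complete, then $3hs(g'+1)>W/2$, whence $g'\ge g$.

Second, let $h<i\le k-h$, and let $I$ be an $i$-rich interval starting at $t_0$. Let $Z$ be the set of nodes of level $i$ done in $I$. Each of them has exactly one path to each of the $W$ nodes of level $i+h$. A node of level $i+j$ lies on at most $b^j\cdot b^{h-j}=W$ of these $|Z|W$ paths. At most $hs\le|Z|/2$ nodes of the levels $i,\dots,i+h-1$ are held at $t_0$, so at least half of the paths avoid them. By repeated use of Condition 3, the end of each such path is done in $I$. Thus at least $W/2$ nodes of level $i+h$ are done in $I$, and $I$ contains $g$ disjoint $(i+h)$-rich intervals.

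Finally, Condition 3 with $t_0=0$ shows that every node is done at some time. So $[0,N]$ contains $g$ disjoint $(h+1)$-rich intervals and, by induction, $g^q$ disjoint $k$-rich ones. Each contains a positive time. ∎

The first family leaves a marker in the game at each left call of a suitable kind, and erases it $h$ levels later.

**Definition 4.3 (Marker Family).** Let $b=2$ and $k=qh+1$. The game has a position $\omega$ of priority 0, whose only move is a self-loop, and four positions for each $i\in[1,k]$. Player 1 owns the markers $\delta_i$, and player 0 owns the rest.

| Position | Priority | Moves to |
|---|---|---|
| $\alpha_i$ | $4(k-i)+3$ | $\omega$ |
| $\beta_i$ | $4(k-i)+2$ | $\gamma_i$ |
| $\gamma_i$ | $4(k-i)+1$ | $\gamma_i$, $\alpha_i$ |
| $\delta_i$ | $0$ | $\omega$, $\beta_i$, and $\alpha_{i+h}$ if $i+h\le k$ |

For $i\in[1,k+1]$ and $w\in[1,2]^{J_i}$, let $G_{i,w}$ consist of $\omega$, all positions of index at least $i$, and the markers $\delta_j$ with $j\in J_i$ and $w_j=1$. Player 0 attracts all of this subgame to $\omega$ and so wins it.

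**Lemma 4.2.** *For $i\le k$, Algorithm 1 on $G_{i,w}$ calls the two subgames $G_{i+1,w'}$ in which $w'$ agrees with $w$ on $J_i\cap J_{i+1}$. Outside these two calls, it meets only two further nonempty subgames.*

*Proof.* The top position is $\alpha_i$. Its 1-attractor adds only $\delta_{i-h}$, if present. In the resulting subgame $G'$ the top position is $\beta_i$, which attracts nothing. In $G''=G'\setminus\{\beta_i\}$ the top position is $\gamma_i$, which attracts nothing either. The left call of $G''$ is thus on $G_{i+1,w'}$ with $w'_i=1$.

In $G''$, position $\gamma_i$ has only its odd self-loop. So $G''$ makes no right call and returns $\{\gamma_i\}$ for player 1. The 1-attractor of this set in $G'$ is $\{\gamma_i,\beta_i,\delta_i\}$, and the right call of $G'$ is on $G_{i+1,w'}$ with $w'_i=2$. Player 0 wins $\omega$ in $G'$, so the right call of $G_{i,w}$ is on the empty game. ∎

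**Theorem 4.1 (Subgame-Table Threshold).** *Fix an integer $c\ge1$. For all large $n$ there is a game with at most $n$ positions and $O(n)$ moves with the following properties. Algorithm 1 meets at most $n^{c+2}$ distinct subgames, so it runs in polynomial time with a subgame table of that size. With a subgame table of size $n^c$ it makes $2^{\Omega(n)}$ calls under every replacement policy.*

*Proof.* Take $h=\lfloor(c+1)\log n\rfloor$ and the largest $q$ with $4k+1\le n$. The subgames $G_{k+1,w}$ have only priority 0 and call only the empty game. By Lemma 4.2, at most $(3k+1)2^h+1\le n^{c+2}$ distinct subgames occur.

Now consider an execution with a table of size $S=n^c$. Let time 0 precede the first call, and let time $t$ be the moment just after the $t$-th return. A node $(i,w)$ is done if that return concerns $G_{i,w}$. It is held if it is done, or $G_{i,w}$ is in the table, or a call on $G_{i,w}$ is pending. At most $S+1$ nodes per level are held.

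If $(i,w)$ is not held at $t_0$, the next call on $G_{i,w}$ to return starts after $t_0$ and does not find its input in the table. By Lemma 4.2, both children are done before it returns. So we have a schedule, and Lemma 4.1 gives at least $\lfloor 2^h/(6h(S+1))\rfloor^q$ calls. The base is $n^{1-o(1)}$ and $q=\Theta(n/\log n)$. ∎

## 5 Traces of Bounded-Memory Solvers

SCC decomposition solves the marker family at once. To handle all solvers together, we retain only one feature of their executions: which cycles they currently know, and where they can learn new ones. Throughout, $\mathcal K$ denotes a set of cycles of $G$.

**Definition 5.1 (Derivation).** A *$\wp$-region* of a subgame $H$ over $\mathcal K$ consists of a set $X=\mathrm{atr}^\wp_H(X)$, a possibly empty set $T\subseteq X\cap\mathrm{Top}(H)$ of *targets* with priorities of parity $\wp$, and a strategy $\sigma$ of $\wp$, such that:

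1. $\sigma$ selects a move into $X$ at every position of $\wp$ in $X\setminus T$, and $\bar\wp$ has no move from $X\setminus T$ to $H\setminus X$;
2. every consistent cycle in $X\setminus T$ has parity $\wp$ and belongs to $\mathcal K$.

A subgame is *derivable* over $\mathcal K$ if it can be reached from $G$ by repeatedly removing a region of the current subgame or passing to a closed subgame of it.

We say that $H$ *covers* a cycle if the cycle lies in $H$ and meets $\mathrm{Top}(H)$.

**Definition 5.2 (Trace).** An *$(S,\ell)$-trace* of length $N$ is a sequence $\mathcal K_0,\dots,\mathcal K_N$ with the following properties.

1. $\mathcal K_0$ is the set of cycles with at most $\ell$ positions.
2. For each $t\ge1$, some subgame derivable over $\mathcal K_{t-1}$ covers all cycles in $\mathcal K_t\setminus\mathcal K_{t-1}$.
3. For each $t$ there is a set of at most $S$ strategies such that every cycle of parity $\wp$ in $\mathcal K_t\setminus\mathcal K_0$ is consistent with a strategy of $\wp$ in the set.
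4. Both winning regions of $G$ have certificates whose cycles all belong to $\mathcal K_N$.

Traces also describe tangle learning [6], which we recall. A *tangle* is a certificate with a strongly connected graph. Each round splits the unsolved game into regions, from the top down. In the current subgame $H$, a region starts from the positions of priority $\mathrm{pr}(H)$, of parity $\wp$. It grows by the attractor rule for $\wp$. It also absorbs stored tangles of $\wp$ contained in $H$ that the opponent can leave, within $H$, only towards the region. Each position of $\wp$ keeps the first move assigned to it. New tangles are extracted from the regions under these strategies. A tangle that is a dominion of the unsolved game is removed with its attractor.

In tangle learning *with $S$ tangles*, tangles may be deleted at any time, and at most $S$ are kept, including the newly extracted ones.

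**Lemma 5.1.** *An execution of an $(S,\ell)$-solver with $N$ calls yields an $(S+2,\ell)$-trace of length at most $N$. So does, for any $\ell$, a terminating execution of tangle learning with $S$ tangles that computes $N$ regions.*

*Proof.* For a solver, consider the moment just after the $t$-th return through Line 5. Let $\mathcal K_t$ consist of $\mathcal K_0$ and the cycles of the following certificates: the table entries, the dominions already assigned by pending calls, and the two certificates being returned. Those outside the table lie on disjoint sets, so they merge into one strategy per player. This gives Property 3.

Between two such moments, every cycle of a certificate that is formed belongs to a certificate already present or has at most $\ell$ positions. This gives Property 4. It also shows that the input $H$ of the call making the $t$-th such return is derivable over $\mathcal K_{t-1}$. Indeed, each set $X$ of Line 2 along the call stack is a region with targets $T$ and no consistent cycle outside them, and each attractor of a dominion is a region without targets. The new cycles meet $T\subseteq\mathrm{Top}(H)$, which gives Property 2.

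For tangle learning, consider the moment when the $t$-th region has been computed, in a subgame $H$. Let $\mathcal K_t$ consist of $\mathcal K_0$ and the consistent cycles within the stored tangles, the removed dominions, and the regions of the current round. The dominions and regions are disjoint, so Property 3 holds as before.

Within a region, a consistent move from a position other than a starting one leads to a position added earlier or at the same step. A consistent cycle avoiding the starting positions is therefore a cycle of one absorbed tangle. Hence the computed regions satisfy Definition 5.1, $H$ is derivable over $\mathcal K_{t-1}$, and $H$ covers all new cycles. Extracting tangles and removing dominions create no cycles. Properties 2 and 4 follow. ∎

The positions removed in favour of one player carry a strategy that is reliable until a high priority is seen.

**Definition 5.3 (Witness).** Let $U$ be a set of positions and $z\ge2$. Call the positions of $U$ with priority at most $z$ *low*. A pair $(U,\sigma)$ is a *$\wp$-witness of height $z$* over $\mathcal K$ if $\sigma$ is a strategy of $\wp$ defined at all low positions of $\wp$, every consistent move of $G$ from a low position ends in $U$, and every consistent cycle of low positions has parity $\wp$ and belongs to $\mathcal K$.

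**Lemma 5.2.** *Fix a derivation of $H$ over $\mathcal K$. Let $U^\wp$ and $\sigma^\wp$ be the unions of its $\wp$-regions and of their strategies.*

1. *A move from a position of $\wp$ in $H$ ends in $H$ or in $U^{\bar\wp}$.*
2. *A move consistent with $\sigma^\wp$ from a non-target position of $U^\wp$ ends in $U^\wp$.*
3. *If all targets in $U^\wp$ have priority above $z\ge2$, then $(U^\wp,\sigma^\wp)$ is a $\wp$-witness of height $z$ over $\mathcal K$.*

*Proof.* A surviving position of $\wp$ loses no successor when we pass to a closed subgame or remove a $\wp$-attractor. This proves Item 1. Apply Item 1 to the subgame from which a given $\wp$-region is removed. It shows that a consistent move from a non-target position of that region ends in the same region or in an earlier $\wp$-region. This proves Item 2. It also confines every consistent cycle of non-targets to a single region, which proves Item 3. ∎

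## 6 Strategy-Table Resilient Games

The second family is a counter with $k$ digits in base $b$, level 1 being the most significant. Each level has three gadgets $\mathsf A$, $\mathsf B$, and $\mathsf C$, made of cycles of low priority. A gadget is entered through *flags*, whose high priorities favour the player who loses its cycles. The value of a digit is recorded by how many flags of $\mathsf A$ and $\mathsf B$ are nevertheless removed in favour of the player who wins those cycles. Every cycle reads the digits in its window. Gadget $\mathsf C$ prevents a digit from advancing until the next level has been completed for its current value.

**Definition 6.1 (Window Family).** Let $r,h,q\ge1$ and $\ell\ge0$, and put $b=2^r$ and $k=qh+1$. A *key* is a number $x\in[1,b]$, and $x[p]$ is the $p$-th bit of $x-1$, for $p\in[1,r]$. The game $G(r,h,q,\ell)$ has, for each level $i\in[1,k]$, a gadget $\mathsf A_i$ of player 1 and gadgets $\mathsf B_i,\mathsf C_i$ of player 0. Positions with a single move are owned by player 0.

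*Flags.* For $a\in[1,b+1]$, the gadgets $\mathsf A_i,\mathsf B_i,\mathsf C_i$ have flags $\alpha_{i,a},\beta_{i,a},\gamma_{i,a}$, respectively, with
$$\mathrm{pr}(\alpha_{i,a})=2+2\big((k-i)(b+1)+a\big),\qquad \mathrm{pr}(\beta_{i,a})=\mathrm{pr}(\gamma_{i,a})=\mathrm{pr}(\alpha_{i,a})+1 .$$
The only move of a flag leads to the *door* of its gadget. The door has priority 2, and its only move leads to the *entry* of the gadget.

*Bodies.* The *body* of a gadget of player $\wp$ at level $i$ consists of the following positions, all of priority $\wp$.

1. A path of $\ell+1$ positions starts at the entry and leads to the first switch, or to the hub if $i=1$.
2. There is one *switch* for each $(j,p)\in J_i\times[1,r]$, in lexicographic order. It is owned by $\wp$ and moves to two *guards*, numbered $e=0,1$. Guard $e$ is owned by $\bar\wp$. It moves to the test $\theta^\wp_{j,p,e}$ and to the next switch, or to the hub after the last switch.
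3. The *hub* is owned by $\bar\wp$ and moves to the *branches* $\lambda_1,\dots,\lambda_{b+1}$, which are owned by $\wp$.
4. In $\mathsf A_i$ and $\mathsf B_i$, branch $\lambda_a$ moves to the entry. In $\mathsf C_i$, it moves instead to a position $\mu_a$ of player 1, which moves to the entry.

In addition, $\lambda_a$ moves to its *lures* and $\mu_a$ moves to its *exits*:

| Gadget | Lures of $\lambda_a$ | Exits of $\mu_a$ |
|---|---|---|
| $\mathsf A_i$ | $\gamma_{i,a-1}$ if $a>1$ | |
| $\mathsf B_i$ | $\alpha_{i,a}$ | |
| $\mathsf C_i$ | $\alpha_{i,1},\dots,\alpha_{i,a}$, and $\alpha_{i+1,b+1}$ if $i<k$ | $\beta_{i,1},\dots,\beta_{i,a}$ |

*Tests.* For each level $j$ and player $\wp$ there are *tests* $\theta^\wp_{j,p,e}$ and $\kappa^\wp_{j,x}$, all of priority 0. The test $\theta^\wp_{j,p,e}$ is owned by $\wp$ and moves to all $\kappa^\wp_{j,x}$ such that $x$ is a key with $x[p]=e$. (For $r=1$ it has a single move and its owner is immaterial.) The test $\kappa^\wp_{j,x}$ is owned by $\bar\wp$ and moves to all flags in $F^\wp_{j,x}$, where
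$$F^1_{j,x}=\{\alpha_{j,a}:a\le x\}\cup\{\beta_{j,a}:a>x\},\qquad F^0_{j,x}=\{\beta_{j,a}:a\le x\}\cup\{\alpha_{j,a}:a>x\}.$$

The game has $O(k(\ell+hr+b^2))$ moves, and the flags of level $i$ have higher priorities than those of level $i+1$.

For a node $(i,w)$ of the window graph, let $\mathsf A(i,w,a)$ be the cycle in the body of $\mathsf A_i$ that uses guard $w_j[p]$ at each switch $(j,p)$, and then branch $\lambda_a$. Define $\mathsf B(i,w,a)$ and $\mathsf C(i,w,a)$ likewise. These are the *cycles of the node* $(i,w)$. Each has more than $\ell$ positions.

**Definition 6.2 (Colouring).** A *colouring* assigns a player to each flag. A flag is *captured* if its colour differs from the parity of its priority.

- The colouring is *justified* over $\mathcal K$ if every captured flag $f$, of colour $\wp$, lies in a $\wp$-witness of height $\mathrm{pr}(f)$ over $\mathcal K$ all of whose flags have colour $\wp$.
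- Level $j$ *shows* the key $x$ to $\wp$ if all flags in $F^\wp_{j,x}$ have colour $\wp$.
- Level $j$ *spells* $x$ if it shows $x$ to both players, that is, if $\alpha_{j,a}$ and $\beta_{j,a}$ are captured exactly for $a\le x$.
- The colouring *spells the node* $(i,w)$ if every level $j\in J_i$ spells $w_j$.

For $x\ne y$, the sets $F^1_{j,x}$ and $F^0_{j,y}$ share a flag, namely $\alpha_{j,x}$ if $x>y$ and $\beta_{j,y}$ if $x<y$. Therefore:

**(K)** If a level shows $x$ to one player and $y$ to the other, then $x=y$.

The next lemma describes how a witness crosses a gadget. Doors, tests, and body positions are low whenever they belong to a witness. In particular, a witness containing a low flag contains the entry of its gadget.

**Lemma 6.1.** *Let $(U,\sigma)$ be a $\wp$-witness containing the entry of a gadget.*

1. *If it is a gadget of $\wp$, a consistent path in $U$ leads through the body from the entry to the hub, and all branches are in $U$. If this path uses guard $e$ at switch $(j,p)$, then $F^\wp_{j,x}\subseteq U$ for some key $x$ with $x[p]=e$.*
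2. *Suppose that it is a gadget of $\bar\wp$, and that each of its switches has a guard whose test is not in $U$. Then it is a gadget $\mathsf C_i$. Moreover, a consistent path in $U$ leads through the body from the entry to some $\lambda_a$, and $\sigma$ moves from $\mu_a\in U$ to an exit.*

*Proof.* In Item 1, follow $\sigma$ at the switches and stay in the body at the guards. The guards and the hub belong to $\bar\wp$, so all their successors are in $U$. From $\theta^\wp_{j,p,e}\in U$, a consistent move leads to some $\kappa^\wp_{j,x}$ with $x[p]=e$, all of whose successors are in $U$.

In Item 2, the switches belong to $\bar\wp$, so we may choose the given guards. At each of them $\sigma$ must stay in the body. At the hub it selects some $\lambda_a$, which belongs to $\bar\wp$. A consistent return to the entry within the body would close a low cycle of parity $\bar\wp$. This rules out $\mathsf A_i$ and $\mathsf B_i$, and in $\mathsf C_i$ it forces $\sigma$ to take an exit at $\mu_a$. ∎

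We now show that a cycle of a node can be learned only when that node is spelled and certain flags are captured.

**Lemma 6.2.** *Suppose that a subgame $H$ derivable over $\mathcal K$ covers a cycle of the node $(i,w)$ other than $\mathsf A(i,w,1)$. Then some colouring justified over $\mathcal K$ spells $(i,w)$ and captures all lures and exits of the branch used by the cycle.*

*Proof.* A subgame containing a flag contains the door and the entry of its gadget. It thus contains priority 2 and an odd priority, that of the flag or that of the entry. So its Top contains no position of priority 0 or 1. This has two consequences. First, $H$ contains no flag, and hence no test, because a subgame containing a test contains a flag. Second, a test is never a target.

Fix a derivation of $H$ and use the notation of Lemma 5.2. Give colour $\wp$ to the flags in $U^\wp$, and colour every other flag by the parity of its priority. Let $f$ be captured, with colour $\wp$, and cut the derivation just after the removal of $f$. Every target of a $\wp$-region up to that point was in the Top of a subgame containing $f$. Its parity is opposite to that of $f$, so its priority exceeds $\mathrm{pr}(f)$. By Lemma 5.2(3), the colouring is justified.

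Now let $\wp$ be the player of the gadget containing the cycle. By Lemma 5.2(1), the lures are in $U^{\bar\wp}$ and the exits are in $U^\wp$. Lures have priorities of parity $\wp$ and exits of parity $\bar\wp$, so all are captured.

Let $j\in J_i$ and $p\in[1,r]$. The guard used by the cycle at switch $(j,p)$ belongs to $\bar\wp$, so its test is in $U^\wp$. By two applications of Lemma 5.2(2), level $j$ shows to $\wp$ a key that agrees with $w_j$ in bit $p$.

On the other hand, one of the lures is a captured flag of a gadget of $\bar\wp$ at level $i$. Lemma 6.1(1), applied to its witness, implies that level $j$ shows some key $y$ to $\bar\wp$. By (K), all keys shown to $\wp$ equal $y$. Hence $y=w_j$, and level $j$ spells it. ∎

Conversely, flags can be captured only when the corresponding cycles are known.

**Lemma 6.3.** *Consider a colouring justified over $\mathcal K$ that spells $(i,w)$.*

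1. *If $\alpha_{i,a}$ is captured, then $\mathsf A(i,w,a)\in\mathcal K$.*
2. *If $\beta_{i,a}$ is captured, then $\mathsf B(i,w,a)\in\mathcal K$.*
3. *If $\gamma_{i,a}$ is captured, $a\le b$, and no $\beta_{i,a'}$ with $a'>a$ is captured, then $\mathsf C(i,w,a)\in\mathcal K$.*

*Proof.* Let $f$ be the captured flag, $\wp$ its colour, and $(U,\sigma)$ its witness. By Lemma 6.1(1) and (K), $\sigma$ chooses the guards prescribed by $w$ in the gadget of $f$, and $\lambda_a\in U$. It suffices to prove that $\sigma$ does not move from $\lambda_a$ to a lure, since the required cycle is then consistent and low.

For $j\in J_i$, all successors of $\kappa^{\bar\wp}_{j,w_j}$ have colour $\bar\wp$, so this test is not in $U$. Neither are the tests $\theta^{\bar\wp}_{j,p,w_j[p]}$, from which the move to it would be consistent. Thus the hypothesis on guards in Lemma 6.1(2) holds for the gadgets of $\bar\wp$ at level $i$. In particular, $U$ avoids the entry of $\mathsf B_i$ if $\wp=1$, and the entry of $\mathsf A_i$ if $\wp=0$.

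*Item 1.* Here $\wp=1$. Suppose that $\sigma$ moves from $\lambda_a$ to $\gamma_{i,a-1}$. This flag is low, so the entry of $\mathsf C_i$ is in $U$. By Lemma 6.1(2), a consistent path leads from there to a branch $\lambda_{a'}$ of $\mathsf C_i$, and $U$ contains some $\beta_{i,a''}$ with $a''\le a'$. The latter flag is not low, as $U$ avoids the entry of $\mathsf B_i$. Hence $a\le a''\le a'$, and $f$ is a lure of $\lambda_{a'}$. This branch belongs to player 0, so the move to $f$ closes a consistent cycle through $\mathsf A_i$ and $\mathsf C_i$. The cycle is low, and its largest priority is the even number $\mathrm{pr}(f)$, a contradiction.

*Item 2.* Here $\wp=0$. The flags $\alpha_{i,1},\dots,\alpha_{i,a}$ have priorities below $\mathrm{pr}(f)$, and $U$ avoids the entry of $\mathsf A_i$. So none of them is in $U$.

*Item 3.* As in Item 2, the flags $\alpha_{i,1},\dots,\alpha_{i,a}$ are not in $U$. It remains to exclude $\alpha_{i+1,b+1}$ when $i<k$. The flags $\beta_{i,a'}$ with $a'>a$ have colour 1, so $U$ is disjoint from $F^1_{i,a}$. It therefore avoids $\kappa^1_{i,a}$ and the tests $\theta^1_{i,p,a[p]}$. Since $J_{i+1}\subseteq J_i\cup\{i\}$, Lemma 6.1(2) shows that $U$ avoids the entry of $\mathsf A_{i+1}$. The flag $\alpha_{i+1,b+1}$ has priority below $\mathrm{pr}(f)$, so it is not in $U$. ∎

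The last two lemmas turn every trace into a schedule.

**Lemma 6.4.** *For $S\ge1$, every $(S,\ell)$-trace for $G(r,h,q,\ell)$ has length at least $\lfloor b^h/(12hS)\rfloor^q$.*

*Proof.* Declare a node $(i,w)$ *held* at time $t$ if $\mathcal K_t$ contains one of its cycles. Declare it *done* if some colouring justified over $\mathcal K_t$ spells it and captures $\alpha_{i,b+1}$. By Lemma 4.1, it suffices to check that this is a schedule of width $2S$.

*Condition 1.* No cycle of a node is in $\mathcal K_0$. The player of a gadget owns its switches, so one strategy of that player is consistent with the cycles of at most one node in the gadget. Each player has at most two gadgets per level. Hence at most $2S$ nodes per level are held. A node that is done is held, by Lemma 6.3(1).

*Condition 2.* Colour each flag by its winner in $G$. By Property 4 of traces, the winning regions are witnesses of every height, so this colouring is justified over $\mathcal K_N$. The gadget $\mathsf A_1$ has no guards, and player 1 wins $\alpha_{1,b+1}$ by staying in its body. Since $J_1=\emptyset$, the root is done at time $N$.

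*Condition 3.* Let $(i,w)$, with $i<k$, be done at $t_1$ and not held at $t_0\le t_1$. By a *$t$-colouring* we mean a colouring justified over $\mathcal K_t$ that spells $(i,w)$. A cycle of this node that lies in $\mathcal K_t$, with $t\ge t_0$, lies in $\mathcal K_{t'+1}\setminus\mathcal K_{t'}$ for some $t'\in[t_0,t-1]$. Property 2 of traces and Lemma 6.2 therefore give:

**(∗)** If $t\ge t_0$ and $\mathcal K_t$ contains a cycle of $(i,w)$ other than $\mathsf A(i,w,1)$, then for some $t'\in[t_0,t-1]$ a $t'$-colouring captures all lures and exits of its branch.

Fix a key $x$. Let $t\in[t_0,t_1]$ be least such that some $t$-colouring captures a flag $\alpha_{i,a}$ with $a>x$. It exists because $b+1>x$. Call the $t'$-colourings with $t'\in[t_0,t-1]$ *early*.

By the choice of $t$, no early colouring captures an $\alpha_{i,a'}$ with $a'>x$. Nor does one capture a $\beta_{i,a'}$ with $a'>x$, since Lemma 6.3(2) and (∗) would then give an early colouring that captures $\alpha_{i,a'}$.

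By Lemma 6.3(1), $\mathsf A(i,w,a)\in\mathcal K_t$. As $a\ge2$, (∗) gives an early colouring that captures $\gamma_{i,a-1}$. Since $x\le a-1\le b$, Lemma 6.3(3) applies to it, so $\mathsf C(i,w,a-1)$ is known at that time. By (∗) again, an early colouring captures $\alpha_{i+1,b+1}$, together with $\alpha_{i,a'}$ and $\beta_{i,a'}$ for all $a'\le a-1$.

Being early, this colouring captures no $\alpha_{i,a'}$ or $\beta_{i,a'}$ with $a'>x$. So $a-1=x$, and level $i$ spells $x$. The colouring thus spells the child of $(i,w)$ given by $x$, and that child is done at a time in $[t_0,t_1]$. ∎

Choosing the parameters gives the main result.

**Theorem 6.1 (Tight Time–Space Trade-off).** *There are constants $c_1,c_2>0$ such that the following holds for all large $m$ and all integers $S$ with $m^2\le S\le2^{\sqrt m}$, where $E=m\log\log S/\log S$.*

1. *On some game with at most $m$ moves, every $(S,\lfloor\log S\rfloor)$-solver makes at least $2^{c_1E}$ calls, and every terminating execution of tangle learning with $S$ tangles computes at least $2^{c_1E}$ regions.*
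2. *On every game with at most $m$ moves, $\mathsf{sol}_L$ with $L=\lfloor\log(S/(2m))\rfloor$ is an $(S,0)$-solver and makes at most $2^{c_2E}$ calls.*

*Proof.* Put $\Lambda=\log S$, so that $2\log m\le\Lambda\le\sqrt m$.

For Item 1, take $\ell=\lfloor\Lambda\rfloor$, $r=\lfloor\frac12\log\Lambda\rfloor$, and $h=\lceil4\Lambda/r\rceil$. Then $b^2\le\Lambda$, and each level has $O(\Lambda)$ moves. Choose the largest $q$ for which $G(r,h,q,\ell)$ has at most $m$ moves. The ratio $m/(\Lambda h)=\Omega(r)$ tends to infinity, so $q\ge1$ and $qh=\Omega(m/\Lambda)$.

For large $m$ we have $b^h\ge S^4$ and $12h(S+2)\le S^2/2$. Hence $\lfloor b^h/(12h(S+2))\rfloor\ge b^{h/2}$. By Lemmas 5.1 and 6.4, the number of calls or regions is at least $2^{rhq/2}=2^{\Omega(E)}$.

For Item 2, Lemma 3.1 bounds the table by $2m2^L\le S$. Since $\Lambda/2-2\le L\le\Lambda$, we have $(eL)^{m/L}=2^{O(E)}$. The other factors in that lemma are polynomial in $S$, and $\log S\le m/\log S\le E$. ∎

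Each call of $\mathsf{sol}_L$ takes $S\cdot\mathrm{poly}(m)$ operations, so Item 2 also bounds its running time by $2^{O(E)}$.

## 7 Memory-Threshold Games

The window family is hard only for small tables. The reason is that $\mathsf{sol}_L$ never stores a dominion that spans several gadgets.

**Lemma 7.1.** *Let $H$ be the input of a call of $\mathsf{sol}_L$ on $G(r,h,q,\ell)$. Every bottom SCC $D$ of the graph of a dominion of $H$ lies within one body.*

*Proof.* Let $\wp$ and $\sigma$ be the player and the strategy of the dominion. Every consistent move from $D$ into $H$ stays in $D$, and all consistent cycles in $D$ have parity $\wp$.

Suppose that $D$ does not lie within one body. The positions outside the bodies induce an acyclic graph, so $D$ meets some body. By strong connectivity, $D$ enters each body that it meets through a flag, the door, and the entry, and it also leaves that body. Let $i$ be the least level of a flag in $D$. Then $D$ contains no test of a level $j<i$, so it can leave a body of level $i$ only through a lure or an exit.

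Among $\mathsf A_i$ and $\mathsf B_i$, the set $D$ avoids the gadget of $\bar\wp$. Otherwise a consistent path would lead through its body from the entry to a branch, where $\bar\wp$ could close a cycle of parity $\bar\wp$.

However, $D$ meets the body of $\mathsf A_i$. Indeed, the flags $\alpha_{i,a}$ lead there, $D$ can leave $\mathsf B_i$ only through these flags, and the flags $\gamma_{i,a}$ are reached only from that body. Therefore $\wp=1$, and $D$ contains the entry of $\mathsf A_i$ but not that of $\mathsf B_i$. It leaves $\mathsf A_i$ for $\mathsf C_i$, where it contains a consistent path $\pi$ from the entry to a branch $\lambda_a$.

If $\mu_a$ were in $H$, it would be in $D$. From there, $\sigma$ would either close an even cycle or lead to the entry of $\mathsf B_i$. So $\mu_a\notin H$.

Consider the derivation of $H$ given by the call stack, over the set of all cycles. Line 2 removes all positions of the largest priority, so every target has priority above $\mathrm{pr}(H)$. By Lemma 5.2, $(U^1,\sigma^1)$ is a 1-witness of height $\mathrm{pr}(H)$, disjoint from $H$, and it contains $\mu_a$. The entry of $\mathsf C_i$ is in $H$, so $U^1$ contains an exit $\beta_{i,a'}$ with $a'\le a$.

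The guards on $\pi$ belong to player 1 and lie in $H$, so their tests are not in $U^1$, by Lemma 5.2(1). The gadget $\mathsf B_i$ uses the same tests. By Lemma 6.1(2), its entry is not in $U^1$. Hence $\beta_{i,a'}$ is not low, which gives $\mathrm{pr}(H)\le\mathrm{pr}(\alpha_{i,a})$.

Finally, the lure $\alpha_{i,a}$ of $\lambda_a$ is in $H$ or in $U^1$. This flag and its door have even priorities, so neither is a target of a 1-region. If the flag were in $U^1$, Lemma 5.2(2) would put the entry of $\mathsf A_i$ there too, although that entry is in $H$. So $\alpha_{i,a}\in H$. As player 0 owns $\lambda_a$, it follows that $\alpha_{i,a}\in D$. This position lies on a consistent cycle and has the largest priority of $H$, which is even. This contradicts $\wp=1$. ∎

**Theorem 7.1 (Strategy-Table Threshold).** *Fix an integer $c\ge1$. For all large $n$ there is a game with at most $n$ positions and at most $n$ moves with the following properties.*

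1. *The solver $\mathsf{sol}_n$ uses at most $n^{c+2}$ table entries, makes $O(n^{c+4})$ calls, and runs in polynomial time.*
2. *Every $(n^c,\lfloor\log n\rfloor)$-solver makes $2^{\Omega(n/\log n)}$ calls.*

*Proof.* Take $r=1$, $\ell=\lfloor\log n\rfloor$, and $h=\lfloor(c+1)\log n\rfloor$. Choose the largest $q$ for which $G(r,h,q,\ell)$ has at most $n$ moves. Then $b=2$, $k=\Theta(n/\log n)$, and $q=\Theta(n/\log^2n)$.

By Lemma 7.1, each entry of $\mathsf{sol}_n$ lies within one body. Since its graph is strongly connected, it is determined by its gadget, one guard per switch, and a set of branches. There are therefore at most $3k\cdot2^h\cdot2^3\le n^{c+2}$ entries. No set has weight above $n$, so the last claim of Lemma 3.1 gives Item 1.

By Lemmas 5.1 and 6.4, an $(n^c,\ell)$-solver makes at least $\lfloor2^h/(12h(n^c+2))\rfloor^q$ calls. The base is $n^{1-o(1)}$, so this is $2^{\Omega(n/\log n)}$. ∎
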